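# A short proof of the regret bound for UCB Momentum Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ménard, Domingues, Shang and Valko (2021) showed that their algorithm UCBMQ has regret $\widetilde O(\sqrt{H^3SAT}+H^4SA)$ over $T$ episodes of a tabular Markov decision process with horizon $H$, $S$ states and $A$ actions. We give a short proof of this theorem, for the same algorithm and bonus, with smaller constants. An exact identity shows that the accumulated momentum never exceeds the accumulated overestimation of the optimal value. It leads to one two-sided estimate, whose lower half is optimism and whose upper half sums to the regret bound. The only probabilistic tools are a multiplicative Chernoff bound and the empirical Bernstein inequality for i.i.d. variables.

## 1 Introduction

In episodic reinforcement learning, an agent plays $T$ episodes in an unknown Markov decision process (MDP) and tries to lose little reward against an optimal policy. When transitions may depend on the step, the worst-case regret is $\Omega(\sqrt{H^3SAT})$ (Jin et al., 2018; Domingues et al., 2021).

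Model-based methods attained this rate first, with a second-order term quadratic in $S$ (Azar et al., 2017; Zanette and Brunskill, 2019). Optimistic Q-learning (Jin et al., 2018) misses the rate by a factor $\sqrt H$. By adding momentum, Ménard et al. (2021) obtained the optimal rate together with a second-order term $H^4SA$.

Later algorithms use less memory (Li et al., 2021), remove the second-order term (Zhang et al., 2024), or sharpen the logarithmic factors while keeping a term in $S^2$ (Lee and Oh, 2025; Zamir et al., 2026). These results do not cover UCBMQ. The only proof we know for UCBMQ is the original one, whose concentration events are reused in the extension by Zhu et al. (2025).

That proof applies Bernstein-type bounds to the changing value estimates, and then converts their variances into those of the changing policies. We compare every quantity with the fixed function $V^\star$ instead. Table 1 shows what this removes.

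| Task | Ménard et al. (2021) | This paper |
|---|---|---|
| Variances that are tracked | those of $\overline V^t$, $(\overline V^t)^2$, the momentum, $V^\star$ and $V^{\pi^t}$ | that of $V^\star$ |
| Estimation error and bonus | two error bounds and two bonus bounds | one estimate (Lemma 3) |
| Summing the bias | induction on products of learning rates | one identity (Lemma 1) |
| From visits to regret | reach probabilities of all states and pairs | two scalar sums |
| Exponential constant | $e^{127}$ | $e^{7}$ |

*Table 1: Ingredients of the two proofs.*

Several of our ingredients are known.

- Centering at $V^\star$ is used by Azar et al. (2017), and Zanette and Brunskill (2019) compare empirical standard deviations by the triangle inequality. Letting an overestimate pay for a change in the bonus is close in spirit to the monotonicity argument of Zhang et al. (2021).
- Bounding the regret through gaps follows Simchowitz and Jamieson (2019) and Yang et al. (2021). The recursion over steps follows Jin et al. (2018).
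- The linear form of the deviation bound (Beygelzimer et al., 2011) and the telescoping of squared values (Zhang et al., 2021; Lee and Oh, 2025) are standard.
- Ménard et al. (2021) already unfold the bias-value function to bound the total momentum, and their Lemma 4 contains a multiplicative deviation bound for it.

Our contributions are the following.

- We observe that the momentum is exactly $H$ times the lag of the bias-value function. The resulting identity both proves optimism around $V^\star$ and sums the bias.
- We deduce the theorem of Ménard et al. (2021) at full strength, without assuming any of their lemmas.

## 2 Setting

The MDP has $S$ states, $A$ actions, horizon $H$, transitions $p_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$. We write $p_hf(s,a)$ for the mean of $f$ under $p_h(\cdot|s,a)$.

**Policy and value functions.** The value of a deterministic policy $\pi$ from step $h$ is $V_h^\pi$. The optimal values lie in $[0,H]$ and satisfy $Q_h^\star=r_h+p_hV^\star_{h+1}$, $V_h^\star(s)=\max_aQ_h^\star(s,a)$ and $V^\star_{H+1}=0$.

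**Learning problem.** In episode $t$ the agent chooses $\pi^t$ from its past observations and follows it from a fixed state $s_1$. This produces a trajectory $s_1^t,a_1^t,\dots,s_{H+1}^t$.

**Regret.** The regret is $R^T=\sum_{t=1}^T\big(V_1^\star-V_1^{\pi^t}\big)(s_1)$.

**Notation.** Episode $t$ *visits* the triple $(h,s,a)$ if $(s_h^t,a_h^t)=(s,a)$. The number of visits in the first $t$ episodes is $n_h^t(s,a)$. We assume $T\ge3$ and, for an exploration threshold $\zeta\ge 1$, put
$$L=\log T\ge1,\qquad \varepsilon=\frac1{HL},\qquad B=H^3L\zeta .$$

## 3 The UCBMQ algorithm

### 3.1 Intuition

Each target averaged by UCBMQ has the form
$$\text{optimal value}\;+\;\text{overestimate}\;-\;\text{momentum},$$
evaluated at the next state. The first part gives i.i.d. samples. The other two are nonnegative, so their sums are within a factor $1\pm\varepsilon/4$ of their means, up to an additive $O(B)$.

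In the mean, the total momentum is at most the total overestimate, and the bonus refunds a fraction $\varepsilon$ of the momentum. A fraction $\varepsilon$ of the total overestimate is therefore left over. This surplus pays for the multiplicative errors. It also pays for computing the empirical variance with the value estimates in place of $V^\star$.

### 3.2 Algorithm

We restate UCBMQ with its updates indexed by visits. It maintains functions $\overline V_h^t$, with $\overline V_h^0=H$ for $h\le H$ and $\overline V^t_{H+1}=0$.

Fix a triple $(h,s,a)$, which we omit from the notation. Let $t_1<\dots<t_N$ be the episodes that visit it, and set
$$r=r_h(s,a),\qquad y_n=s_{h+1}^{t_n},\qquad f_n=\overline V_{h+1}^{\,t_n-1}.$$
The rates are
$$\alpha_n=\frac1n,\qquad\gamma_n=\frac{H}{H+n}\cdot\frac{n-1}{n},\qquad\eta_n=\alpha_n+\gamma_n=\frac{H+1}{H+n}.$$
The triple carries an estimate $Q_n$, a bias-value function $g_n$ on states, and an upper bound $\overline Q_n$. Starting from $Q_0=0$, $g_0=H$ and $\overline Q_0=H$, the $n$-th visit sets
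$$Q_n=(1-\alpha_n)Q_{n-1}+\alpha_n\big(r+f_n(y_n)\big)+\gamma_n(f_n-g_{n-1})(y_n),\tag{1}$$
$$g_n=(1-\eta_n)g_{n-1}+\eta_nf_n,\tag{2}$$
$$\overline Q_n=Q_n+2\sqrt{\frac{W_n\zeta}{n}}+\frac{53B}{n}+\frac{\varepsilon}{n}\sum_{i=1}^ni\gamma_i\,(g_{i-1}-f_i)(y_i).\tag{3}$$
Here $W_n$ is the empirical variance, normalized by $1/n$, of $f_1(y_1),\dots,f_n(y_n)$.

After episode $t$, the algorithm sets $\overline Q_h^t(s,a)=\overline Q_{n_h^t(s,a)}$ and
$$\overline V_h^t(s)=\min\Big\{\overline V_h^{t-1}(s),\ \big(\max_a\overline Q_h^t(s,a)\big)^+\Big\},\tag{4}$$
where $x^+=\max(x,0)$. The policy $\pi^t$ is greedy for $\overline Q^{t-1}$, with $\overline Q^0=H$. In the notation of Ménard et al. (2021), $g_n$ is $V^{t_n}_{h,s,a}$ and $n\gamma_n$ is the normalized momentum rate.

### 3.3 Regret bound

**Theorem 1.** *Let $T\ge3$, $\delta\in(0,1)$ and $\zeta\ge\log(8T/\delta)$. With probability at least $1-\delta$, UCBMQ satisfies*
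$$R^T\le32e^7\log(T)\sqrt{\zeta H^3SAT}+371e^7\log(T)^2\,\zeta\,H^4SA .$$

Theorem 1 of Ménard et al. (2021) is this inequality with the larger constants $126e^{127}$ and $3527e^{127}$. Our condition on $\zeta$ admits the threshold $\log(32e(2T+1)/\delta)$ of their Lemma 3. It also admits every larger threshold, such as one with a factor $HSA$ inside the logarithm.

### 3.4 Proof sketch of Theorem 1

The complete proof is in Appendices A–E. Its center is Lemma 3, which bounds $\overline Q_n-Q^\star$ from both sides. The lower bound gives optimism, and the upper bound is used in three steps.

**Step 1: Sum over the visits of one triple.** The total overestimate at a triple is at most $1+7/H$ times the total overestimate at the observed next states, plus a noise term.

**Step 2: Sum over triples.** The overestimate of $Q^\star_h$ at a greedy action dominates the overestimate of $V_h^\star$ plus the gap of that action. The overestimates telescope over $h$, leaving a bound on the sum of the gaps.

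**Step 3: Bound the regret.** The regret is at most about twice the sum of the gaps. The noise is controlled by the variances of $V^\star$, whose sum along an episode has mean at most $2H^2$ under any policy.

## 4 Conclusion

The guarantee for UCBMQ follows from one identity and concentration around $V^\star$. Ménard et al. (2021, Section 3.1) ask whether controlling the sampling error of $V^\star$ alone can give an upper confidence bound free of $S$. Our proof answers this in part: $V^\star$ is the only function that needs a Bernstein inequality, although the overestimate and the momentum still need a Chernoff bound. We do not improve the order $H^4SA$ of the second term, which already arises from summing the term $53B/n$ of the bonus.

# Appendix

If $T\le HSA$, then $R^T\le HT\le H^2SA$ and Theorem 1 holds. We assume $T\ge HSA+1$ from now on.

## A Preliminaries

For a fixed triple, abbreviate $p=p_h(\cdot|s,a)$, $V^\star=V^\star_{h+1}$ and $Q^\star=r+pV^\star$. Define the *overestimate*, the *momentum* and the *noise* at visit $n$ by
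$$d_n=(f_n-V^\star)^+,\qquad m_n=n\gamma_n(g_{n-1}-f_n),\qquad\xi_n=V^\star(y_n)-pV^\star .$$
With all sums over $1\le i\le n$, let
$$\begin{aligned}
\widehat D_n&=\sum d_i(y_i),&\qquad\widehat M_n&=\sum m_i(y_i),&\qquad Z_n&=\sum\xi_i,\\
D_n&=\sum pd_i,&M_n&=\sum pm_i,&\Sigma_n&=\sum\xi_i^2 .
\end{aligned}$$
Finally, let $w_n=\sqrt{\zeta nW_n}$, and let $w_n^\star$ be the same quantity computed from $V^\star(y_1),\dots,V^\star(y_n)$. The sample mean minimizes the sum of squared deviations, so $w_n^\star\le\sqrt{\zeta\Sigma_n}$.

**Lemma 1.** *For $1\le n\le N$ we have $0\le d_n\le H$ and $0\le m_n\le H^2$. If $f_n\ge V^\star$, then $d_i=f_i-V^\star$ for all $i\le n$, and*
$$n(\overline Q_n-Q^\star)=Z_n+\widehat D_n-(1-\varepsilon)\widehat M_n+2w_n+53B,\tag{5}$$
$$\frac{D_n-M_n}{n}=pd_n+\frac{pm_n}{H}\ge0 .\tag{6}$$

*Proof.* By (4), $H\ge f_1\ge f_2\ge\dots\ge0$, which gives the claims on $d_n$ and $d_i$. Induction in (2) gives $f_n\le g_n\le H$. Since $n\gamma_n=H(1-\eta_n)$, equation (2) also gives
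$$m_n=H(g_n-f_n)\in[0,H^2].$$
Multiplying (1) and (2) by $n$ and telescoping, we get
$$nQ_n=nr+\sum_{i\le n}(f_i-m_i)(y_i),\qquad ng_n=\sum_{i\le n}(f_i-m_i).$$
The first equality and (3) give (5). The second gives $D_n-M_n=n\,p(g_n-V^\star)$. This is (6), because $g_n-V^\star=d_n+m_n/H$. ∎

## B Concentration events

Define the gap and the noise at step $h$ of episode $t$ by
$$\Delta_h^t=V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t),\qquad\xi_h^t=V^\star_{h+1}(s_{h+1}^t)-p_hV^\star_{h+1}(s_h^t,a_h^t).$$
Let $\mathcal E$ be the event on which, for every triple and every $1\le n\le N$,
$$|Z_n|\le2w_n^\star+6B,\tag{7}$$
$$|\widehat D_n-D_n|\le\frac\varepsilon4D_n+4B,\qquad|\widehat M_n-M_n|\le\frac\varepsilon4M_n+4B,\tag{8}$$
and on which
$$R^T\le2\sum_{t,h}\Delta_h^t+4B,\qquad\sum_{t,h}(\xi_h^t)^2\le4H^2T+H^3\zeta .\tag{9}$$

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-3\delta/4$.

*Proof.* We use the three standard facts in Appendix E.

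*Inequality (7).* We may generate the MDP by drawing in advance, for each triple, i.i.d. states $y_1,\dots,y_T$ with law $p$, and revealing $y_n$ at the $n$-th visit. Apply Theorem 2 to $V^\star(y_1),\dots,V^\star(y_n)$ with $b=H$ and $x=2\zeta$. It gives $|Z_n|\le 2w_n^\star+6H\zeta$. There are at most $T^2$ choices of the triple and of $n$.

*Inequalities (8).* Let $X_t=d_n(y_n)$ if episode $t$ is the $n$-th visit of the triple, and $X_t=0$ if it is not a visit. Condition on the history up to and including $a_h^t$. This history determines $X_1,\dots,X_{t-1}$ and whether there is a visit. If there is one, it also determines $n$, $d_n$ and $m_n$. The conditional mean of $X_t$ is thus $pd_n$ at a visit and $0$ otherwise. Apply Lemma 5 with $b=H^2$ and $\lambda=\varepsilon/4$, so that $b\zeta/\lambda=4B$. The same argument applies to $m_n$.

*Inequalities (9).* Condition on the first $t-1$ episodes and use Lemma 6 for the conditional means. Lemma 5 with $X_t=\sum_h\Delta_h^t$, $b=H^2$ and $\lambda=1/2$ gives the first inequality. With $X_t=\sum_h(\xi_h^t)^2$, $b=H^3$ and $\lambda=1$, it gives the second.

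We used Lemma 5 a total of $2HSA+2\le2T$ times. The failure probability is therefore at most $3T^2e^{-2\zeta}+4Te^{-\zeta}\le3\delta/4$. ∎

## C Optimism

**Lemma 3.** *On $\mathcal E$, for every triple and every $1\le n\le N$ such that $f_n\ge V^\star$,*
$$0\le n(\overline Q_n-Q^\star)\le(D_n-M_n)+2\varepsilon D_n+4\sqrt{\zeta\Sigma_n}+72B .$$

*Proof.* Rewrite (5) as
$$n(\overline Q_n-Q^\star)=(1-\varepsilon)(D_n-M_n)+\big(\varepsilon D_n+2w_n^\star+53B\big)+\mathrm{err},\tag{10}$$
where
$$\mathrm{err}=Z_n+(\widehat D_n-D_n)-(1-\varepsilon)(\widehat M_n-M_n)+2(w_n-w_n^\star).$$

Up to the factor $\sqrt\zeta$, the numbers $w_n$ and $w_n^\star$ are the Euclidean norms of the vectors $(f_i(y_i))_{i\le n}$ and $(V^\star(y_i))_{i\le n}$ after centering. Centering is an orthogonal projection, and the two vectors differ by $(d_i(y_i))_{i\le n}\in[0,H]^n$. Hence
$$2|w_n-w_n^\star|\le2\sqrt{\zeta H\widehat D_n}\le\frac\varepsilon4\widehat D_n+\frac{4H\zeta}{\varepsilon}\le\frac\varepsilon2D_n+5B .$$
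The last step uses $H\zeta/\varepsilon\le B$ and $\widehat D_n\le2D_n+4B$, which follows from (8).

We bound the other three terms of $\mathrm{err}$ by (7) and (8), using $M_n\le D_n$ from (6). Altogether,
$$|\mathrm{err}|\le\varepsilon D_n+2w_n^\star+19B .$$
Both claims now follow from (10), since $D_n-M_n\ge0$, $0<\varepsilon\le1$ and $w_n^\star\le\sqrt{\zeta\Sigma_n}$. ∎

**Lemma 4.** *On $\mathcal E$, for all $0\le t\le T$, $h\le H$ and $s$,*
$$V_h^\star(s)\le\overline V_h^t(s)\le\max_a\overline Q_h^t(s,a).$$
*In particular, $f_n\ge V^\star$ for every triple and every $1\le n\le N$.*

*Proof.* The claim holds at $t=0$. Suppose it holds before time $t$, and consider a triple with $n=n_h^t(s,a)$. If $n=0$, then $\overline Q_n=H\ge Q^\star$. Otherwise $f_n\ge V^\star$, because $t_n-1<t$ (for $h=H$ both functions vanish), and Lemma 3 gives $\overline Q_n\ge Q^\star$. Thus $\max_a\overline Q_h^t(s,a)\ge V_h^\star(s)\ge0$, and (4) gives the claim at time $t$. ∎

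## D Proof of the regret bound

*Proof of Theorem 1.* We work on $\mathcal E$. By Lemma 4, identity (6) and Lemma 3 apply at every visit. Put $\rho=1+7/H$.

**Step 1: Sum over the visits of one triple.** Summing (6) and using $M_N\le D_N$ gives
$$\sum_{n=1}^N\frac{D_n-M_n}{n}=D_N+\frac{M_N}{H}\le\Big(1+\frac1H\Big)D_N .$$
Now divide Lemma 3 by $n$ and sum. The sequences $D_n$ and $\Sigma_n$ are nondecreasing, $\sum_{n\le N}1/n\le2L$, and $\overline Q_0-Q^\star\le H$. Therefore
$$\sum_{n=0}^{N-1}(\overline Q_n-Q^\star)\le H+\Big(1+\frac5H\Big)D_N+8L\sqrt{\zeta\Sigma_N}+144LB .$$
We have $1+\frac5H\le\rho\,(1-\frac1{4H})$, and (8) gives $(1-\frac1{4H})D_N\le\widehat D_N+4B$. Since $\rho\le8$ and $H\le LB$,
$$\sum_{n=0}^{N-1}(\overline Q_n-Q^\star)\le\rho\widehat D_N+U_{h,s,a},\qquad U_{h,s,a}:=8L\sqrt{\zeta\Sigma_N}+177LB .\tag{11}$$
This also holds for $N=0$, when all the sums are empty.

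**Step 2: Sum over triples.** Let $E_h=\sum_t(\overline V_h^{t-1}-V_h^\star)(s_h^t)$. Then $E_{H+1}=0$. By Lemma 4, $E_1\ge0$, and the sum of $\widehat D_N$ over the triples at step $h$ equals $E_{h+1}$. Lemma 4, the greedy choice of $a_h^t$, and (11) give
$$E_h+\sum_t\Delta_h^t\le\sum_t(\overline Q_h^{t-1}-Q_h^\star)(s_h^t,a_h^t)\le\rho E_{h+1}+\sum_{s,a}U_{h,s,a}.$$
Multiply by $\rho^{h-1}\in[1,e^7]$ and sum over $h$. The terms $E_h$ telescope and the gaps are nonnegative, so
$$\sum_{t,h}\Delta_h^t\le e^7\sum_{h,s,a}U_{h,s,a}.\tag{12}$$

**Step 3: Bound the regret.** The sum of $\Sigma_N$ over all triples is $\sum_{t,h}(\xi_h^t)^2$. By the Cauchy–Schwarz inequality and (9),
$$\begin{aligned}
\sum_{h,s,a}U_{h,s,a}&\le8L\sqrt{\zeta HSA\,(4H^2T+H^3\zeta)}+177HSA\,LB\\
&\le16L\sqrt{\zeta H^3SAT}+185L^2\zeta H^4SA .
\end{aligned}$$
Combining this with (12) and the first inequality in (9) gives
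$$R^T\le32e^7L\sqrt{\zeta H^3SAT}+371e^7L^2\zeta H^4SA .\qquad∎$$

## E Technical lemmas

### E.1 Deviation inequalities

**Theorem 2** (Audibert et al., 2009, Theorem 1). *Let $X_1,\dots,X_n$ be i.i.d. in $[0,b]$ with mean $\mu$. Let $\bar X$ be their average and $W=\frac1n\sum_i(X_i-\bar X)^2$. For every $x>0$, with probability at least $1-3e^{-x}$,*
$$|\bar X-\mu|\le\sqrt{\frac{2Wx}{n}}+\frac{3bx}{n}.$$

**Lemma 5** (multiplicative Chernoff bound). *Let $X_t\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$, let $\mu_t=\mathbb E[X_t|\mathcal F_{t-1}]$, and fix $\lambda\in(0,1]$. With probability at least $1-2e^{-\zeta}$, for all $t$,*
$$\Big|\sum_{k\le t}(X_k-\mu_k)\Big|\le\lambda\sum_{k\le t}\mu_k+\frac{b\zeta}{\lambda}.$$

*Proof.* Let $\theta=\pm\lambda/b$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $X_t^2\le bX_t$, we have
$$\mathbb E[e^{\theta X_t}|\mathcal F_{t-1}]\le\exp(\theta\mu_t+\theta^2b\mu_t).$$
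So $\exp\big(\theta\sum_{k\le t}(X_k-\mu_k)-\theta^2b\sum_{k\le t}\mu_k\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\zeta$ is at most $e^{-\zeta}$. Take logarithms, divide by $|\theta|$, and combine the two signs. ∎

### E.2 Gaps and noise along an episode

**Lemma 6.** *Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. Then*
$$\mathbb E_t\sum_h\Delta_h^t=\big(V_1^\star-V_1^{\pi^t}\big)(s_1),\qquad\mathbb E_t\sum_h(\xi_h^t)^2\le2H^2 .$$

*Proof.* Let $v_h=V_h^\star(s_h^t)$ and $u_h=p_hV^\star_{h+1}(s_h^t,a_h^t)$. Both lie in $[0,H]$, and $v_h-u_h=r_h(s_h^t,a_h^t)+\Delta_h^t\ge0$.

Since $u_h$ is the conditional mean of $v_{h+1}$ given the history up to $a_h^t$, telescoping gives $\mathbb E_t\sum_h(v_h-u_h)=V_1^\star(s_1)$. Subtracting the expected rewards proves the first claim. For the second, using $v_{H+1}=0$,
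$$\mathbb E_t\sum_h(\xi_h^t)^2=\mathbb E_t\sum_h(v_{h+1}^2-u_h^2)\le\mathbb E_t\sum_h(v_h^2-u_h^2)\le2H\,\mathbb E_t\sum_h(v_h-u_h)\le2H^2 .\qquad∎$$
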